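\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Storage Capacity of a Polynomial-Time Learning Algorithm
for the Parity Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A constructive learning algorithm for the fully connected parity machine
with thresholds is proved to saturate the Mitchison-Durbin bound. With $k$
hidden perceptrons it stores $(1+o(1))\,k\log_2k$ patterns per input entry,
the limit of a large input dimension $N$ being taken before that of large
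$k$. The input entries are i.i.d., standardized and sub-Gaussian, for
instance Gaussian or binary. With high probability over the inputs, the
algorithm learns \emph{every} choice of the targets without error. It uses an
expected $O(N^3)$ arithmetic operations, with a constant depending on $k$.
\end{abstract}

\section{Introduction}

A network with $N$ inputs stores $\alpha$ patterns per input entry if it can
reproduce $P=\alpha N$ random associations with probability tending to one
as $N\to\infty$. Following Buhot and Gordon~\cite{BG1}, we write
$\alpha_c^{arch}$ for the supremum of such $\alpha$ when any weights are
allowed, and $\alpha_c^{alg}$ when they have to be found by a given
algorithm. For a simple perceptron $\alpha_c^{arch}=2$~\cite{Cover,Gardner},
and linear programming attains this value.

The output of a parity machine is the product of the states $\pm1$ of $k$
hidden perceptrons, each connected to all the inputs. Mitchison and
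Durbin~\cite{MD} showed by counting that its capacity is at most
$(1+o(1))\,k\log_2k$. A replica calculation~\cite{XKO} predicts that this
bound is sharp, but gives no way of finding the weights.

The Tilinglike Learning Algorithm (TLA) of Biehl and Opper~\cite{BO} builds
the machine by training each new perceptron on the errors left by the
earlier ones. Its capacity was studied by West and Saad~\cite{WS} and by
Buhot and Gordon~\cite{BG1,BG2}. Assuming that each perceptron minimizes its
number of errors exactly, and neglecting the correlations between the
targets, Buhot and Gordon obtained the estimates $0.924\,k$ and
$2.11\,k\ln k$ from the cavity and replica methods. Their underlying
question was whether \emph{any} learning algorithm saturates the
Mitchison-Durbin bound.

The rigorous results known to us do not answer it. Efficient constructions
with one hidden layer, from Baum's~\cite{Baum} to recent
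ones~\cite{BELM,Daniely}, need at least of order $P/N$ hidden units, so that
their capacity is at most linear in $k$. The logarithmic factor appears in
lower bounds on the VC dimension of threshold networks~\cite{Sakurai,Maass}
and of unions of halfspaces~\cite{CMK}, but these use specially designed
inputs.

In this paper, we answer the question positively, in the same limit
($N\to\infty$, then $k\to\infty$). The bound is saturated, with its exact
constant, by an algorithm whose running time is polynomial in $N$. This
proves the predicted capacity for the machine with thresholds. Moreover,
only the inputs need to be random: the targets may be chosen by an adversary
who has seen them. The inputs may be Gaussian, binary, or have any other
i.i.d.\ standardized sub-Gaussian entries.

The algorithm fixes the weights progressively, from coarse to fine
resolution, while steering the fields of the patterns. Steering of this kind
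originates in the spin glass algorithms of Subag~\cite{Subag} and
Montanari~\cite{Montanari}. It was developed for perceptron models with
Gaussian inputs by El Alaoui and Sellke~\cite{ES}, Montanari and
Zhou~\cite{MZ}, and Huang, Sellke and Sun~\cite{HSS}. Our
Lemma~\ref{lem.many} is a version of \cite[Theorem~3.1]{MZ} that holds for
sub-Gaussian inputs and for all labellings at once. The main new idea is a
way of sharing the patterns among the resolutions which loses nothing, to
leading order, with respect to the counting bound.

Section~\ref{sec.algo} describes the algorithm and states the main theorem.
In section~\ref{sec.cap} the storage capacity is deduced from the
performance of one block of perceptrons, which is established in
section~\ref{sec.block}. Section~\ref{sec.concl} summarizes the results and
their limitations.

\section{The Block Learning Algorithm}
\label{sec.algo}

The training set has $P=\lfloor\alpha N\rfloor$ inputs $x_\mu\in\R^N$ and
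targets $\tau_\mu=\pm1$. The entries $x_{\mu j}$ are independent, with a
fixed sub-Gaussian law of mean zero and variance one. A perceptron computes
$\sign(J\cdot x-\theta)$, where $J\in\R^N$, $\theta\in\R$ and $\sign0=1$.

The abbreviation w.h.p.\ means with probability tending to one as
$N\to\infty$ at fixed $\alpha$. The symbols $o_N$ and $O_N$ refer to this
limit, and may depend on all the fixed parameters. The symbols $o$ and $O$
refer to the subsequent limit of large $\alpha$ (or $b$, or $k$). They, and
the constants $c,C>0$, depend only on the law of the entries and on the
parameter $\eta$ below. We write $\gamma$ for the standard Gaussian measure,
$\phi$ for its density on $\R$ and $\bar\Phi$ for its tail. Running times
count operations on real numbers and draws of Gaussian variables. The
algorithm may use a finite table of constants depending on $\alpha$ and
$\eta$.

\begin{theorem}\label{thm}
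Let $0<\eta\le1/20$ and let $\alpha$ be large enough, depending on $\eta$
and on the law of the entries. There is a randomized algorithm for which the
inputs have the following property w.h.p. For every $\tau\in\{\pm1\}^P$, the
algorithm stops after an expected $O_N(N^3)$ operations, and returns a
parity machine with no training error and with
\begin{equation}
k\le(1+6\eta)\,\frac{\alpha}{\log_2\alpha}
\end{equation}
hidden perceptrons.
\end{theorem}

As in the TLA, the current target $s_\mu$ is the product of $\tau_\mu$ and
of the outputs of the units already included. These units are never
modified, and learning ends when $s_\mu=1$ for all $\mu$. Unlike the TLA,
our algorithm adds the units in blocks.

The patterns are sorted according to the linear function
$z(x)=N^{-1/2}\sum_jx_j$. Put $z_\mu=z(x_\mu)$. By the central limit
theorem and the law of large numbers, the fraction of the $z_\mu$ in any
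fixed interval $I$ tends to $\gamma(I)$ in probability.

Call an interval $I\subset[-\sqrt{\ln\alpha},\sqrt{\ln\alpha}]$
\emph{admissible} if its length is at most $1/\ln\alpha$ and
$\gamma(I)\ge\alpha^{-\eta}$. On such an interval $\phi$ is constant up to a
factor $1+o(1)$. The size $b$ of the block attached to $I$ is the smallest
even integer with
\begin{equation}\label{size}
b\log_2b\ge(1+2\eta)\,\alpha\gamma(I)/8 .
\end{equation}
Thus $\alpha^{1-\eta-o(1)}\le b\le\alpha$. Put $L=\ln b$, and let
$\vartheta$ be the increasing affine function which maps the endpoints of
$I$ to $\pm2\sqrt L$. For each integer
$0\le n<\lfloor(1-\eta)L^2\rfloor$, the conditions
\begin{equation}\label{teeth}
\vartheta(z)\ge0,\qquad n/L\le\vartheta(z)^2/2<(n+1)/L
\end{equation}
define a subinterval of $I$ over which $\vartheta$ varies by at least
$1/(L\sqrt{2L})$. Inside it, choose an interval over which $\vartheta$
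varies by exactly $1/(2L\sqrt L)$, and call it a \emph{tooth}. The
\emph{comb} $S\subset I$ is the union of the teeth. Each tooth has mass
$(1+o(1))\gamma(I)/(8L^2)$, so that
$\gamma(S)=(1-\eta+o(1))\gamma(I)/8$. For large $\alpha$ this gives
\begin{equation}\label{comb}
\gamma(S)\ge\frac{\gamma(I)}{10},\qquad
b\le(1+5\eta)\,\frac{\alpha\,\gamma(S)}{\log_2\alpha}.
\end{equation}

A block learns the patterns of its comb and leaves those outside $I$
undisturbed.

\begin{proposition}\label{prop}
Let $\alpha$ be large enough and let $I$ be admissible. W.h.p.\ the inputs
are such that, for every $s\in\{\pm1\}^P$, one can find in an expected
$O_N(N^2)$ operations $b$ perceptrons whose product is $s_\mu$ when
$z_\mu\in S$ and $+1$ when $z_\mu\notin I$, with at most $P\alpha^{-1/8}$
exceptions in all.
\end{proposition}

The algorithm has three stages.
\begin{enumerate}
\item Make a list of $O((\ln\alpha)^{3/2})$ intervals of length at most
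$1/\ln\alpha$ which partition $[-\sqrt{\ln\alpha},\sqrt{\ln\alpha}]$.
\item Perform $\lceil30\ln\ln\alpha\rceil$ rounds. In each round, discard
the listed intervals of mass below $\alpha^{-\eta}$. For each other interval
$I$ in turn, add the block of Proposition~\ref{prop} and update the targets.
For the next round, replace $I$ by the components of $I\setminus S$.
\item Correct the remaining errors with pairs of parallel hyperplanes, as in
Baum's construction~\cite{Baum}.
\end{enumerate}

The reason for the comb is the following. The units of a block have the form
$\sign(W_i\cdot x+\vartheta(z(x)))$, with $|W_i|\simeq1$. A pattern with
$\vartheta(z)=\theta$ lies at a distance of order $e^{\theta^2/2}/b$ from
the nearest of the $b$ hyperplanes. Its parity is therefore decided when the
weights are fixed to that resolution. On the comb, $\theta^2/2$ is nearly
uniform on $[0,(1-\eta)\ln b]$, so all the resolutions are equally loaded.
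It turns out that refining the resolution by a factor $2$ stores $N$
patterns per unit, which adds up to about $Nb\log_2b$.

\section{Storage Capacity}
\label{sec.cap}

\begin{proof}[Proof of Theorem~\ref{thm}, given Proposition~\ref{prop}]
The intervals depend only on $\alpha$ and $\eta$. Each is replaced by at
most $(\ln\alpha)^2+1$ others, so their total number is
$\exp O((\ln\ln\alpha)^2)=\alpha^{o(1)}$. W.h.p.\ Proposition~\ref{prop}
holds for all of them. Since it covers every $s$, the dependence of the
current targets on the inputs and on the earlier blocks is irrelevant.

The combs are disjoint. By (\ref{comb}), the second stage includes at most
$(1+5\eta)\alpha/\log_2\alpha$ units.

Each comb is disjoint from the intervals of all later blocks. Hence a
pattern in a comb has $s_\mu=1$ after the second stage, unless it is an
exception for some block. The exceptions number at most
$P\alpha^{-1/8+o(1)}$. The points in no comb are of three kinds. Those with
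$|z|>\sqrt{\ln\alpha}$ have mass at most $\alpha^{-1/2}$. Those in discarded
intervals have mass at most $\alpha^{-\eta+o(1)}$. By (\ref{comb}), those
still listed at the end have mass at most
$0.9^{30\ln\ln\alpha}\le(\ln\alpha)^{-3}$. Thus w.h.p.\ at most
$2P(\ln\alpha)^{-3}$ errors remain, whatever $\tau$.

W.h.p.\ every $n_0=\lfloor cN/\ln\alpha\rfloor$ inputs are linearly
independent; this is a consequence of the restricted isometry property of
sub-Gaussian matrices~\cite{MPT}. Take a group of fewer than $n_0$ errors,
and a standard Gaussian vector $J$ in the orthogonal complement of their
inputs. Almost surely $J\cdot x_\mu\neq0$ for all the other patterns. For
$\epsilon>0$ small enough, the product
$\sign(J\cdot x+\epsilon)\sign(J\cdot x-\epsilon)$ is then $-1$ exactly on
the group. All the errors are corrected in this way with
$O(\alpha/(\ln\alpha)^2)$ further units and $O_N(N^3)$ operations.
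\end{proof}

For the converse we recall the counting argument of~\cite{MD}. A perceptron
induces at most $(e\alpha)^{N+1}$ dichotomies of the inputs~\cite{Cover}. So
$k$ perceptrons, followed by an arbitrary Boolean function, realize at most
$2^{2^k}(e\alpha)^{k(N+1)}$ target vectors. This is a vanishing fraction of
$2^P$ if $\alpha>k\log_2(e\alpha)$. Letting $\eta$ decrease slowly with $k$
in Theorem~\ref{thm}, and padding with constant units, we obtain:

\begin{corollary}
For the parity machine with thresholds, the inputs of
section~\ref{sec.algo} and the algorithm above,
\begin{equation}
\alpha_c^{alg}(k)=(1+o(1))\,\alpha_c^{arch}(k)=(1+o(1))\,k\log_2k .
\end{equation}
This holds whether the targets are random or all target vectors have to be
learned. In particular, both on $\R^N$ and on $\{\pm1\}^N$, the VC dimension
of the machine is $(1+o(1))Nk\log_2k$ when $N\to\infty$ and then
$k\to\infty$.
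\end{corollary}

For uniform binary inputs the thresholds are not needed. The vectors
$x'=x_1(x_2,\dots,x_N)$ are again uniform. Once ties have been removed by
slightly moving the thresholds,
\[
\sign(J\cdot x'-\theta)=x_1\sign\big(J\cdot(x_2,\dots,x_N)-\theta x_1\big),
\]
and the factor $x_1^k$ can be absorbed in the targets.

\section{Results for a single block}
\label{sec.block}

In this section we prove Proposition~\ref{prop}. Let $B$ be a standard
Brownian motion in $\R^b$ on $[0,1]$. A \emph{control} is a process $R_t$ of
$b\times b$ matrices, predictable for the filtration of $B$, with
$\E\int_0^1\|R_t\|_F^2\,dt<\infty$. Its \emph{outcome} is
\[
\Y(R)=\int_0^1(\Id+R_t)\,dB_t .
\]
We first find a control which gives one pattern the required parity. We then
show that the weights can execute one control per pattern, provided that the
matrices $\E R_tR_t^T$ add up to at most $(1-\eta)N\,\Id$ at each time.

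\subsubsection*{A single pattern}

For $\theta\in\R$ and $s=\pm1$, define the open set
\[
O^{\theta,s}=\Big\{y\in\R^b:\ \min_i|\theta+y_i|>b^{-2},\quad
\prod_i\sign(\theta+y_i)=s\Big\}.
\]

\begin{lemma}\label{lem.pattern}
Let $b$ be large and $L=\ln b$. There are functions $\Psi_t\ge0$ on $\R$,
with integral at most $\ln2+o(1)$ and total variation at most $C$, uniformly
in $t\in[0,1)$, such that the following holds. For every $s=\pm1$ and
$0\le\theta\le\sqrt{2(1-\eta)L}$ there is a control $R$ with
\begin{align}
\E R_tR_t^T&\preceq\frac{\Psi_t(\theta^2/2)+C/b}{b-1}\,\Id
\quad\text{for almost every }t,\label{cost}\\
\PP\big(\Y(R)\notin O^{\theta,s}\big)&\le Cb^{-1/6}.\label{fail}
\end{align}
\end{lemma}

\begin{proof}
\emph{The control.} We use Brownian motion conditioned on its final parity.
This is a F\"ollmer process~\cite{Follmer}; see~\cite{EMZ} for the relation
between its covariance and its entropy. Write
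\[
v=1-t,\qquad m(y)=1-2\bar\Phi(y),\qquad
F(t,y)=\prod_{i=1}^bm(y_i/\sqrt v).
\]
Put $\lambda=b\phi(\theta)$, so that $b^\eta/3\le\lambda\le b$. Under a
measure $\PP_0$, let $Y$ be a Brownian motion started at $\theta\one$, where
$\one=(1,\dots,1)$. Then $F_t=F(t,Y_t)$ is the conditional expectation of
$\prod_i\sign Y_{1,i}$, and $F_0=m(\theta)^b=o(1)$.

Let $\PP$ be $\PP_0$ conditioned on $\prod_i\sign Y_{1,i}=s$. Its density at
time $t$ is $(1+sF_t)/(1+sF_0)$. By Girsanov's theorem,
\[
dY_t=U_t\,dt+dB_t,\qquad U_t=u(t,Y_t),\qquad u=\nabla\ln(1+sF),
\]
where $B$ is a Brownian motion under $\PP$. The drift is smooth for $t<1$,
so $Y$ is adapted to $B$ by pathwise uniqueness. Since
$(1+sF_t)U_t=s\nabla F(t,Y_t)$ is a $\PP_0$-martingale on $[0,1)$, $U$ is a
$\PP$-martingale, and $dU_t=\nabla u(t,Y_t)\,dB_t$. Set
\[
q(t)=\E|U_t|^2,\qquad h(t)=\E_0\big[(1+sF_t)\ln(1+sF_t)\big].
\]
It\^o's formula gives
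\begin{equation}\label{qh}
q(t)=\frac{2h'(t)}{1+sF_0}.
\end{equation}
As $h$ is bounded, $\int_0^1q\,dt\le C$. Moreover $q$ is nondecreasing, with
$q'(t)=\E\|\nabla u(t,Y_t)\|_F^2$ almost everywhere. In particular
$q(t)\le C/v$.

Let $v_0=b^{-\eta}$, $t_0=1-v_0$, and let $\Pi$ be the orthogonal projection
on $\one^\perp$. Define
\[
R_t=0\quad(t<t_0),\qquad R_t=v\,\Pi\,\nabla u(t,Y_t)\quad(t\ge t_0).
\]
The matrix $\E[\nabla u\,\nabla u^T]$ commutes with all permutations of the
coordinates, so it is scalar on $\one^\perp$. Therefore
\begin{equation}\label{perm}
\E R_tR_t^T\preceq\frac{v^2q'(t)}{b-1}\,\Id .
\end{equation}

\emph{Proof of (\ref{cost}).} We may take $\Psi_t=0$ for $t<t_0$, and assume
$v\le v_0$. From
$(1+x)\ln(1+x)=x+\sum_{j\ge2}(-x)^j/(j(j-1))$ we get
\begin{equation}\label{series}
h=sF_0+\sum_{j\ge2}\frac{(-s)^j\,a_j^b}{j(j-1)},\qquad
a_j=\int m(y)^jp_v(y)\,dy,
\end{equation}
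where $p_v(y)=\sqrt{v/t}\;\phi\big((\sqrt v\,y-\theta)/\sqrt t\big)$ is the
$\PP_0$-density of $Y_{t,i}/\sqrt v$. With $w=\sqrt v\,y$, direct
differentiation gives
\begin{equation}\label{deriv}
v\,\partial_vp_v=\big(\tfrac12+r\big)p_v,\qquad
v^2\partial_v^2p_v=\big(-\tfrac14+r^2+v\,\partial_vr\big)p_v,
\end{equation}
where
\[
r=\frac v{2t}-\frac{w(w-\theta)}{2t}-\frac{v(w-\theta)^2}{2t^2},\qquad
|r|+|v\,\partial_vr|\le C(v+|w|)(1+|w|+\theta)^2 .
\]
It follows that $|v\,\partial_va_j|+|v^2\partial_v^2a_j|\le CL^3$ for all
$j$, whence
\begin{equation}\label{crude}
|v\,\partial_v(a_j^b)|+|v^2\partial_v^2(a_j^b)|\le b^3|a_j|^{b-2}.
\end{equation}
So (\ref{series}) can be differentiated twice term by term, and the terms
with $j>b^4$ contribute at most $1/b$ to $v^2h''$. For odd $j$,
\begin{equation}\label{odd}
|a_j|\le1-\bar\Phi(\theta/\sqrt t)\le1-b^{-1+\eta/2},
\end{equation}
so these terms also contribute at most $1/b$.

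Now let $j\le b^4$ be even. Write $d_j=1-a_j=\int\chi_jp_v$, with
$\chi_j=1-m^j$, and let $c_j=\int\chi_j$. We have
$\chi_2\le\chi_j\le je^{-y^2/2}$. For $|y|\le L$ we have
$|w|\le Lb^{-\eta/2}$. In this range $p_v=(1+o(1))\sqrt v\,\phi(\theta)$,
and $r$ and $v\,\partial_vr$ are $o(1)$. The range $|y|>L$ contributes
$o(1)$ to $c_j$. It contributes at most
$\sqrt v\,e^{-L^2/4}=o(\sqrt v\,\phi(\theta))$ to each of $d_j$,
$v\,\partial_vd_j$ and $v^2\partial_v^2d_j$. Setting
$\rho_j=c_j\lambda\sqrt v$, we deduce from (\ref{deriv}) that
\begin{equation}\label{even}
b\,d_j=(1+o(1))\rho_j,\quad
b\,v\,\partial_vd_j=(\tfrac12+o(1))\rho_j,\quad
b\,v^2\partial_v^2d_j=(-\tfrac14+o(1))\rho_j,
\end{equation}
uniformly in $j,v,\theta$. Hence, for some $\kappa=1-o(1)$ independent of
$j,v,\theta$,
\[
v^2\partial_v^2(a_j^b)\le\frac{1+o(1)}4\,(\rho_j^2+\rho_j)\,
e^{-\kappa\rho_j}.
\]
By (\ref{qh}), $v^2q'(t)\le\Psi_t(\theta^2/2)+C/b$, where
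\[
\Psi_t(\omega)=(1+o(1))\sum_{\substack{2\le j\le b^4\\ j\text{ even}}}
\frac{(\rho_j^2+\rho_j)e^{-\kappa\rho_j}}{2j(j-1)},\qquad
\rho_j=c_j\,b\sqrt{\frac v{2\pi}}\;e^{-\omega},
\]
and the prefactor does not depend on $\omega$, $t$ or $s$. The stated
properties of $\Psi_t$ follow from
\[
\int_0^\infty\frac{(\rho^2+\rho)e^{-\rho}}2\,\frac{d\rho}\rho=1,\qquad
\sum_{j\ge2\text{ even}}\frac1{j(j-1)}=\ln2 .
\]
Together with (\ref{perm}), this proves (\ref{cost}).

\emph{Proof of (\ref{fail}).} Let $v_1=L^4/\lambda^2$, so that
$b^{-2}\le v_1\le v_0$. At $v=v_1$, (\ref{even}) gives
$a_j^{b-2}\le a_2^{b-2}\le e^{-cL^2}$ for all even $j$. With (\ref{qh}),
(\ref{crude}) and (\ref{odd}), we obtain $q(t_0)\le q(1-v_1)\le b^{-10}$. By
the Cauchy-Schwarz inequality on $[1-v_1,1]$,
\[
\int_0^1\sqrt{q(t)}\,dt\le b^{-5}+C\sqrt{v_1}\le CL^2/\lambda .
\]
Since $vU_t\to0$ in $L^2$, integration by parts gives
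\[
\Y(R)=B_1+\Pi\Delta,\qquad
\Delta=\int_{t_0}^1v\,dU_t=\int_{t_0}^1(U_t-U_{t_0})\,dt .
\]
Thus $(\E|\Delta|^2)^{1/2}\le CL^2/\lambda$, and
\[
Y_1-\theta\one-\Y(R)=\Big(\int_0^{t_0}U_t\,dt+v_0U_{t_0}\Big)
+(\Id-\Pi)\Delta .
\]
The first term has $L^2$ norm at most $b^{-5}$. Each coordinate of the
second is at most $|\Delta|/\sqrt b$ in absolute value. Put
$\epsilon=b^{-1/6}/\lambda\ge b^{-2}$. By Chebyshev's inequality,
\[
\PP\big(\|Y_1-\theta\one-\Y(R)\|_\infty>\epsilon\big)\le CL^4b^{-2/3}.
\]
Since $\PP\le3\PP_0$, we also have
$\PP(\min_i|Y_{1,i}|\le2\epsilon)\le C\lambda\epsilon=Cb^{-1/6}$. Outside
these two events, $\Y(R)\in O^{\theta,s}$, because $Y_1$ has parity $s$.
\end{proof}

\subsubsection*{A single step}

The next lemma produces one increment of the weights. We use an iteration
that is linear in a Gaussian seed, so its law is governed by traces of
polynomials in the input matrix. These concentrate well enough to allow a
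union bound over all labellings. Spectral concentration is used in a similar
way in~\cite{Subag}, and Gaussian increments shaped by a resolvent appear
in~\cite{JSS}. The expansion over paths is standard for message
passing~\cite{BLM}.

\begin{lemma}\label{lem.step}
Fix $\alpha,b$, $\delta>0$ and $0<\eta'<1$. Fix a finite set of classes
$\xi$, each with a $b\times b$ matrix $R^\xi$, and a finite partition of
$\R^b$ into cells with boundaries of measure zero. W.h.p.\ the inputs have
the following property. For every assignment of classes $(\xi_\mu)$ for which
the matrices $R_\mu=R^{\xi_\mu}$ satisfy
$\sum_\mu R_\mu R_\mu^T\preceq(1-\eta')N\,\Id$, one can find, in an expected
$O_N(N^2)$ operations, $W\in\R^{N\times b}$ and $Z_1,\dots,Z_P\in\R^b$ such
that
\begin{equation}\label{resid}
\sum_\mu\big|W^Tx_\mu-(\Id+R_\mu)Z_\mu\big|^2\le\delta N
\end{equation}
and, for every class $\xi$ and every cell $D$,
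\begin{equation}\label{counts}
\big|\#\{\mu:\xi_\mu=\xi,\ Z_\mu\in D\}-\gamma(D)\,\#\{\mu:\xi_\mu=\xi\}\big|
\le\delta N .
\end{equation}
\end{lemma}

\begin{proof}
\emph{The iteration.} Let $X=(x_{\mu j}/\sqrt N)$ act blockwise from
$(\R^b)^N$ to $(\R^b)^P$. Let $R$ be block diagonal with blocks $R_\mu$, and
put
\[
\bar R=\frac1N\sum_\mu R_\mu,\qquad
G(\Gamma)=\frac1N\sum_\mu R_\mu\Gamma R_\mu^T,\qquad
\Theta=\big(\Id-G(\Id)\big)^{1/2}.
\]
The $b\times b$ matrices $\bar R$ and $\Theta$ act on each block separately.
Starting from $V_0=\Id$ and $M_{-1}=0$, define the matrices
\begin{equation}\label{iter}
M_l=XV_l-RM_{l-1},\qquad V_{l+1}=X^TRM_l-\bar RV_l .
\end{equation}
For a fixed integer $\ell$, to be chosen later, let
\[
V=\sum_{l<\ell}V_l\Theta,\qquad M=\sum_{l<\ell}M_l\Theta,\qquad
M'=M_{\ell-1}\Theta .
\]
Draw a standard Gaussian vector $g\in(\R^b)^N$. Let the rows of $W$ be the
blocks of $Vg/\sqrt N$, and let $Z=Mg$. Applying (\ref{iter}) to the vector
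$\Theta g$ takes $O_N(N^2)$ operations. Summing the first relation in
(\ref{iter}) gives
\begin{equation}\label{exact}
W^Tx_\mu-(\Id+R_\mu)Z_\mu=-R_\mu(M'g)_\mu .
\end{equation}
Given the inputs, $Z_\mu$ is a centred Gaussian vector. Its covariance
$C_\mu$ is the $\mu$-th diagonal block of $MM^T$. We claim that w.h.p.,
simultaneously for all the allowed assignments,
\begin{align}
\sum_\mu\big\|C_\mu-\Id+G^\ell(\Id)\big\|_F&=o_N(N),\label{claim1}\\
\|M'\|_F^2&=P\tr G^{\ell-1}(\Theta^2)+o_N(N),\label{claim2}
\end{align}
where $G^\ell$ is the $\ell$-th iterate of $G$.

\emph{Expectations.} Fix an assignment; all the estimates below are uniform
in it. Consider the complete bipartite graph on the rows and columns of $X$.
The weight of a self-avoiding path is the product of the entries of $X$ on
its edges, times the ordered product of the $R_\mu$ at its interior row
vertices. Let $S_n$ be the matrix whose block $(a,j)$ is the total weight of
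the self-avoiding paths of length $n$ from the vertex $a$ to the column $j$.
Thus $S_0=\Id$, and we put $S_{-1}=0$. We show that
\begin{equation}\label{paths}
XS_{2l}=S_{2l+1}+RS_{2l-1}+\mathcal E,\qquad
X^TRS_{2l+1}=S_{2l+2}+\bar RS_{2l}+\mathcal E',
\end{equation}
with $\E\|\mathcal E\|_F^2+\E\|\mathcal E'\|_F^2=O_N(1)$.

Each left-hand side prepends a vertex $a$ to a path of length $n$. There are
three cases.
\begin{itemize}
\item The vertex $a$ is not on the path. These terms give $S_{n+1}$.
\item The new edge closes a cycle. The walk then has $n+1$ distinct edges
and $n+1$ vertices. Different edge sets have uncorrelated weights, and each
edge set arises $O_N(1)$ times. The expected squared norm of these terms is
therefore $O_N(N^{n+1}N^{-n-1})=O_N(1)$.
\item The new edge retraces the first one. What remains is a path $\pi$ of
length $n-1$ starting at $a$, with its weight multiplied by
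$R_a\sum_{j\notin\pi}X_{aj}^2$ or by $\sum_{\mu\notin\pi}X_{\mu a}^2R_\mu$.
This factor is independent of the weight of $\pi$. It differs from $R_a$,
respectively $\bar R$, by $O_N(N^{-1/2})$ in $L^2$. The errors attached to
two different paths with the same endpoints are orthogonal. Indeed, the
symmetric difference of the paths has at least four edges, and each monomial
in the product carries an extra square on at most two edges. The expected
squared norm of the error is therefore $O_N(N^nN^{-(n-1)}N^{-1})=O_N(1)$.
\end{itemize}
This proves (\ref{paths}).

There is a constant $A$, independent of $N$, such that
$\PP(\|X\|>A+t)\le2e^{-cN(1+t^2)}$ for $t\ge0$
\cite[Theorem~4.4.5]{Vershynin}. Let $\mathcal B=\{\|X\|\le A\}$. Comparing
(\ref{iter}) with (\ref{paths}), we find by induction that
$\E[\|M_l-S_{2l+1}\|_F^2;\mathcal B]=O_N(1)$. Two self-avoiding paths
starting at $\mu$ have uncorrelated weights unless they coincide, so
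\[
\E\big(S_{2l+1}\Theta^2S_{2l'+1}^T\big)_{\mu\mu}
=\delta_{ll'}\,G^l(\Theta^2)+O_N(1/N).
\]
Note that $\sum_{l<\ell}G^l(\Theta^2)=\Id-G^\ell(\Id)$.

Let $Q$ be block diagonal, with blocks $Q_\mu\in\{\pm1\}^{b\times b}$. Define
$f(X)=N^{-1}\tr(QMM^T)$ on the convex set $\mathcal B$. Extend $f$ to all
$X$ by composing it with the projection on $\mathcal B$ in the Frobenius
norm. This extension is bounded. The complement of $\mathcal B$ contributes
negligibly to the expectations above, since $\|S_n\|_F$ is bounded by a
polynomial in $N$ and $\|X\|$. Hence
\begin{equation}\label{mean}
\E f=\frac1N\sum_\mu\tr\big[Q_\mu(\Id-G^\ell(\Id))\big]+o_N(1).
\end{equation}

\emph{Concentration.} The matrix $M$ is a polynomial of fixed degree in $X$,
$X^T$ and matrices of bounded norm. Therefore
\[
|f(X)-f(X')|\le O_N(N^{-1/2})\,\|X-X'\|_F .
\]
Condition on the event that all $|x_{\mu j}|\le\ln N$, which holds w.h.p.
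The entries remain independent, and $\E f$ changes by $o_N(1)$. Changing
$N^{7/4}$ entries now changes $f$ by $O_N(N^{-1/8}\ln N)$.

In a product of $n$ probability spaces, the points at Hamming distance more
than $t$ from a set of measure at least $1/2$ have measure at most
$2e^{-t^2/n}$ \cite[Proposition~2.1.1]{Talagrand}. Apply this with $n=NP$
and $t=N^{7/4}$ to the sets where $f$ is at most, and at least, its median.
Then $f$ is within $o_N(1)$ of its median, and hence of (\ref{mean}), except
with probability $4e^{-N^{3/2}/\alpha}$.

There are only $e^{O_N(N)}$ choices of the assignment and of $Q$. So w.h.p.\
$X\in\mathcal B$ and the estimate holds for all of them. Taking for $Q_\mu$
the signs of the entries of $C_\mu-\Id+G^\ell(\Id)$ gives (\ref{claim1}).
The same argument applied to $N^{-1}\|M'\|_F^2$ gives (\ref{claim2}).

\emph{The random seed.} Fix inputs in $\mathcal B$ which satisfy
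(\ref{claim1}) and (\ref{claim2}). The map $G$ preserves the order
$\preceq$, so $G^l(\Id)\preceq(1-\eta')^l\,\Id$. If $\ell$ is large enough,
(\ref{exact}), (\ref{claim2}) and Markov's inequality show that
(\ref{resid}) holds with probability at least $3/4$ over $g$.

Bound the indicator of each cell from above and below by Lipschitz functions
$\varphi$ whose Gaussian means are within $\delta/(4\alpha)$ of $\gamma(D)$.
For each of them,
\[
\Big|\E_g\varphi(Z_\mu)-\int\varphi\,d\gamma\Big|
\le\mathrm{Lip}(\varphi)\,\|C_\mu^{1/2}-\Id\|_F
\le\mathrm{Lip}(\varphi)\,\|C_\mu-\Id\|_F .
\]
By (\ref{claim1}), the sum of these errors is at most $\delta N/4$ if $\ell$
is large enough. Since $\|M\|=O_N(1)$, the Gaussian Poincar\'e inequality
shows that the sum of $\varphi(Z_\mu)$ over a class has variance $O_N(N)$.
Thus (\ref{counts}) holds with probability $1-o_N(1)$.

Both conditions can be checked, so we redraw $g$ until they hold. This takes
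at most two attempts on average.
\end{proof}

\subsubsection*{Successive steps}

\begin{lemma}\label{lem.many}
Fix $\alpha,b$ and a finite set of types $\xi$, each with a control $R^\xi$
and an open set $O^\xi\subset\R^b$. Put
$p^\xi=\PP(\Y(R^\xi)\notin O^\xi)$. W.h.p.\ the inputs have the following
property. For every assignment of types with
\begin{equation}\label{budget}
\sum_\mu\E\big[R_t^{\xi_\mu}(R_t^{\xi_\mu})^T\big]\preceq(1-\eta)N\,\Id
\quad\text{for almost every }t,
\end{equation}
one can find, in an expected $O_N(N^2)$ operations, $W\in\R^{N\times b}$
such that $W^Tx_\mu\in O^{\xi_\mu}$ for all but at most
$N+\sum_\mu p^{\xi_\mu}$ patterns.
\end{lemma}

\begin{proof}
We first discretize the controls. All the choices are made for all the types
at once, and do not depend on $N$. Since $O^\xi$ is open, there is
$\epsilon>0$ such that $\Y(R^\xi)$ is within $3\epsilon$ of the complement
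of $O^\xi$ with probability at most $p^\xi+1/(4\alpha)$.

Let $T$ be a power of two, and $Z_n=\sqrt T(B_{n/T}-B_{(n-1)/T})$ for
$1\le n\le T$. Take a finite partition of $\R^b$ into boxes, possibly
unbounded. Let $\hat R_n^\xi$ be the conditional expectation of
$T\int_{(n-1)/T}^{n/T}R_t^\xi\,dt$ given the boxes containing
$Z_1,\dots,Z_{n-1}$. It takes finitely many values. By Jensen's inequality,
(\ref{budget}) holds for the $\hat R_n^\xi$ at each $n$.

Let the partition become fine, and then let $T$ grow. By martingale
convergence, these step processes approach $R^\xi$ in $L^2(dt\otimes\PP)$.
By It\^o's isometry we may thus fix $T$ and the partition so that
\[
\hat\Y^\xi=T^{-1/2}\sum_{n=1}^T(\Id+\hat R_n^\xi)Z_n
\]
is within $\epsilon$ of $\Y(R^\xi)$ with probability at least
$1-1/(8\alpha)$.

Keeping the $\hat R_n^\xi$ unchanged, refine the partition further. Call the
sequence of boxes visited by $Z_1,\dots,Z_T$ the \emph{history}. We can
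arrange that, outside a set of histories of probability $1/(8\alpha)$, the
values of $\hat\Y^\xi$ compatible with a given history differ by less than
$\epsilon$. Call a history \emph{safe} for $\xi$ if all these values are at
distance more than $\epsilon$ from the complement of $O^\xi$. The unsafe
histories then have probability at most $p^\xi+1/(2\alpha)$.

Now apply Lemma~\ref{lem.step} $T$ times, with $\eta'=\eta/2$ and a small
$\delta$, obtaining matrices $W_n$ and vectors $Z_{n,\mu}$. At step $n$, the
class of pattern $\mu$ consists of its type and of the boxes containing
$Z_{1,\mu},\dots,Z_{n-1,\mu}$. The matrix of this class is the corresponding
value of $\hat R_n^{\xi_\mu}$. The classes depend on the inputs, which
Lemma~\ref{lem.step} permits.

By (\ref{counts}) and induction, after $n$ steps the size of each class is
within $n\delta N$ of the value that independent Gaussian vectors would give
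on average. If $\delta$ is small enough, the hypothesis of
Lemma~\ref{lem.step} therefore holds at the next step. Likewise, at most
$\sum_\mu p^{\xi_\mu}+3N/4$ patterns end with an unsafe history.

Let $W=T^{-1/2}\sum_nW_n$. By (\ref{resid}), $W^Tx_\mu$ is within $\epsilon$
of the value of $\hat\Y^{\xi_\mu}$ at $(Z_{1,\mu},\dots,Z_{T,\mu})$ for all
but $T\delta N/\epsilon^2\le N/4$ patterns, if $\delta$ is small enough. All
the remaining patterns satisfy $W^Tx_\mu\in O^{\xi_\mu}$.
\end{proof}

\subsubsection*{The whole block}

\begin{proof}[Proof of Proposition~\ref{prop}]
We give each pattern a type as follows.
\begin{itemize}
\item If $z_\mu$ lies in a tooth, round $\vartheta(z_\mu)$, with an error
less than $b^{-2}$, to a point $\theta_\mu$ of a fixed finite grid in the
image of that tooth. Use the control of Lemma~\ref{lem.pattern} for
$(\theta_\mu,s_\mu)$ and the set $O^{\theta_\mu,s_\mu}$.
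\item If $z_\mu\notin I$, use the zero control and the set
$\{\|y\|_\infty<2\sqrt L\}$. The outcome $B_1$ misses this set with
probability at most $be^{-2L}=1/b$.
\item If $z_\mu\in I\setminus S$, use the zero control and the set $\R^b$.
\end{itemize}
W.h.p.\ each tooth contains $(1+o(1))P\gamma(I)/(8L^2)$ patterns. By
(\ref{teeth}), those of the $n$-th tooth have
$\theta_\mu^2/2\in[n/L,(n+1)/L)$. The bounds on the integral and the total
variation of $\Psi_t$ give
\[
\sum_n\ \sup_{[n/L,(n+1)/L)}\big(\Psi_t+C/b\big)
\le L\int\Psi_t+C+CL^2/b\le(1+o(1))\,L\ln2 .
\]
By (\ref{cost}) and (\ref{size}), whatever the targets, the left-hand side
of (\ref{budget}) has norm at most
\[
(1+o(1))\,\frac{P\gamma(I)}{8L^2}\,\frac{L\ln2}{b}
\le(1+o(1))\,\frac{N\alpha\gamma(I)}{8\,b\log_2b}
\le\frac{1+o(1)}{1+2\eta}\,N\le(1-\eta)N .
\]
So Lemma~\ref{lem.many} applies. By (\ref{fail}), it gives a matrix $W$ with
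at most $N+CPb^{-1/6}\le P\alpha^{-1/8}$ exceptions.

With $W_1,\dots,W_b$ now denoting the columns of $W$, take the perceptrons
\[
\sigma_i(x)=\sign\big(W_i\cdot x+\vartheta(z(x))\big),\qquad i=1,\dots,b .
\]
Consider a pattern which is not an exception. If $z_\mu\in S$, the margin
$b^{-2}$ absorbs the rounding, and $\prod_i\sigma_i(x_\mu)=s_\mu$. If
$z_\mu\notin I$, then $|\vartheta(z_\mu)|\ge2\sqrt L$, so all the
$\sigma_i(x_\mu)$ are equal. Their product is $+1$ because $b$ is even.
\end{proof}

\section{Conclusion}
\label{sec.concl}

We have shown that the fully connected parity machine with thresholds has
storage capacity $(1+o(1))\,k\log_2k$ on i.i.d.\ standardized sub-Gaussian
inputs, and that a constructive algorithm attains it in time polynomial in
$N$. To leading order, no network whose first layer consists of $k$
perceptrons stores more. Nothing is lost at this order by fixing the output
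function to be the parity, by requiring efficient learning, or by letting an
adversary choose the targets.

The algorithm shares with the TLA the updating of the targets and the fact
that included units are never retrained. It differs in training the units of
a block jointly, and it does not ask each of them to reduce the training
error. Our theorem therefore does not determine the capacity of the TLA with
the Gardner-Derrida cost function. It also leaves open how the running time
and the required input dimension grow with $k$, since we have taken
$N\to\infty$ first throughout.

\begin{thebibliography}{99}
\bibitem{BG1} A. Buhot and M. B. Gordon, \emph{Storage capacity of the
Tilinglike Learning Algorithm}, arXiv:cond-mat/0008162 (2000).
\bibitem{Cover} T. M. Cover, IEEE Trans. Electron. Comput. {\bf 14}, 326
(1965).
\bibitem{Gardner} E. Gardner, J. Phys. A {\bf 21}, 257 (1988).
\bibitem{MD} G. J. Mitchison and R. M. Durbin, Biol. Cybern. {\bf 60}, 345
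(1989).
\bibitem{XKO} Y. Xiong, C. Kwon and J.-H. Oh, J. Phys. A {\bf 31}, 7043
(1998).
\bibitem{BO} M. Biehl and M. Opper, Phys. Rev. A {\bf 44}, 6888 (1991).
\bibitem{WS} A. H. L. West and D. Saad, J. Phys. A {\bf 31}, 8977 (1998).
\bibitem{BG2} A. Buhot and M. B. Gordon, \emph{Storage capacity of a
constructive learning algorithm}, arXiv:cond-mat/9909248 (1999).
\bibitem{Baum} E. B. Baum, J. Complexity {\bf 4}, 193 (1988).
\bibitem{BELM} S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer,
arXiv:2006.02855 (2020).
\bibitem{Daniely} A. Daniely, arXiv:2003.12895 (2020).
\bibitem{Sakurai} A. Sakurai, \emph{Tighter bounds of the VC-dimension of
three-layer networks}, World Congress on Neural Networks (1993).
\bibitem{Maass} W. Maass, Neural Comput. {\bf 6}, 877 (1994).
\bibitem{CMK} M. Csik\'os, N. H. Mustafa and A. Kupavskii, \emph{Tight lower
bounds on the VC-dimension of geometric set systems}, J. Mach. Learn. Res.
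{\bf 20} (2019).
\bibitem{Subag} E. Subag, Comm. Pure Appl. Math. {\bf 74}, 1021 (2021).
\bibitem{Montanari} A. Montanari, \emph{Optimization of the
Sherrington-Kirkpatrick Hamiltonian}, FOCS (2019).
\bibitem{ES} A. El Alaoui and M. Sellke, \emph{Algorithmic pure states for
the negative spherical perceptron}, J. Stat. Phys. {\bf 189} (2022).
\bibitem{MZ} A. Montanari and K. Zhou, \emph{Which exceptional
low-dimensional projections of a Gaussian point cloud can be found in
polynomial time?}, arXiv:2406.02970 (2024).
\bibitem{HSS} B. Huang, M. Sellke and N. Sun, \emph{Algorithmic threshold
for high-dimensional projection pursuit I: general theory},
arXiv:2608.29416 (2026).
\bibitem{MPT} S. Mendelson, A. Pajor and N. Tomczak-Jaegermann, Constr.
Approx. {\bf 28}, 277 (2008).
\bibitem{Follmer} H. F\"ollmer, \emph{An entropy approach to the time
reversal of diffusion processes}, Lect. Notes Control Inf. Sci. {\bf 69}
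(1985).
\bibitem{EMZ} R. Eldan, D. Mikulincer and A. Zhai, Ann. Probab. {\bf 48},
2494 (2020).
\bibitem{JSS} D. Jekel, J. S. Sandhu and J. Shi, \emph{Potential Hessian
ascent: the Sherrington-Kirkpatrick model}, SODA (2025).
\bibitem{BLM} M. Bayati, M. Lelarge and A. Montanari, Ann. Appl. Probab.
{\bf 25}, 753 (2015).
\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability},
Cambridge University Press (2018).
\bibitem{Talagrand} M. Talagrand, Publ. Math. IH\'ES {\bf 81}, 73 (1995).
\end{thebibliography}

\end{document}
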